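# Exact recovery of the driving jumps from samples of a Lévy-driven moving average process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how densely a moving average with kernel $(1-\alpha|x|)_+^{1/\alpha}$ and a compound Poisson driver must be sampled on $[0,T]$ for nothing to be lost. The answer depends on whether $p=1/\alpha$ is an integer. If it is not, all jump times and sizes can be recovered exactly for steps up to the sharp threshold $\Delta\sim p\log\log T/\log T$. The samples remain asymptotically equivalent to the continuous record of the driver up to twice this threshold, and not beyond. If $p$ is an integer, the necessary and sufficient conditions are $T\Delta^{\lceil p/2\rceil}\to0$ and $T\Delta^{2\lfloor p/2\rfloor}\to0$, respectively. No smoothness or moments of the Lévy density are assumed. As a consequence, samples of the moving average can be strictly more informative than samples of the Lévy process itself on the same grid.

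## 1. Introduction

Filtering a two-sided Lévy process $L$ through a kernel $K$ produces the moving average
$$Z_t=\int_{\mathbb R}K(t-s)\,dL_s .\tag{1.1}$$
If $L$ is compound Poisson, then $Z$ is a shot noise, the usual model for overlapping pulses with random amplitudes.

In inference on the Lévy measure $\nu$ of $L$, the kernel is normally treated as an obstacle. Belomestny, Panov and Woerner [3] remove it from the marginal law of $Z$ by a Mellin transform. Belomestny, Orlova and Panov [2] noticed that a first-order differential operator suffices for $K(x)=(1-\alpha|x|)_+^{1/\alpha}$. Belomestny, Ivanova and Orlova [1] study this kernel at high frequency, with $n$ observations at step $\Delta$. They replace the increments of $Z$ by those of a limiting Lévy process and obtain bootstrap bands of width $(n\Delta h^3)^{-1/2}\sqrt{\log n}$ at bandwidth $h$. The power $h^3$ reflects the loss of one derivative.

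We ask whether the actual samples of $Z$ lose anything at all. We take a compound Poisson driver, as in the simulations of [1, 2]. We determine when the samples reveal the path of $L$ on $[0,T]$, where $T=n\Delta$, and when they are equivalent to that path in Le Cam's sense. For $1/\alpha\notin\mathbb N$, a logarithmically small step suffices for both. For $1/\alpha\in\mathbb N$, a polynomially small step is necessary.

The closest equivalence theorem we know is due to Mariucci [11]. It compares discrete and continuous observation of $L$ itself and requires $T\Delta\to0$ as well as smoothness of the Lévy density. Exact reconstruction of deterministic pulse streams was studied by Vetterli, Marziliano and Blu [12] and, for compactly supported kernels, by Dragotti, Vetterli and Blu [7]. Their moment method separates a bounded number of neighbouring pulses, and we adapt it when $1/\alpha$ is an integer.

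In the other case the number of overlapping pulses must be allowed to grow up to half the number of samples that see them. Here we combine Hall's marriage theorem with analytic versions of Terracini's lemma, the trisecant lemma and the contact locus criterion for secant varieties; see Chiantini and Ciliberto [5] and Chiantini and Ottaviani [6]. The idea that $o(\sqrt T)$ observations of a Poisson experiment are negligible goes back to Le Cam [9]. Our lower bounds use a variant of a guessing problem of Low and Zhou [10].

Section 2 fixes the model. Section 3 describes the reconstruction and states the results, and Section 4 evaluates two of the bounds numerically. The proofs are in Section 5.

## 2. Set-up

Let $\alpha\in(0,1)$ be known, and put $p=1/\alpha$ and $K(x)=(1-|x|/p)_+^p$. Let $L$ be compound Poisson with jump times $s_i$ and sizes $Y_i$, so that
$$Z_t=\sum_iY_iK(t-s_i).$$
Fix $0<\lambda_0\le\lambda$. The parameter set $\mathcal N$ consists of **all** absolutely continuous Lévy measures with $\lambda_0\le\nu(\mathbb R)\le\lambda$. We observe $Z_0,Z_\Delta,\dots,Z_{n\Delta}$.

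The best probability of exact recovery is
$$\pi_n=\sup_{\widehat L}\inf_{\nu\in\mathcal N}\mathrm P_\nu\{\widehat L_t=L_t\ \text{for all }t\in[0,T]\},$$
where the supremum is over all estimators. Let $\mathcal E_n$, $\mathcal F_n$ and $\mathcal D_n$ be the experiments, indexed by $\mathcal N$, of observing $(Z_{j\Delta})_{0\le j\le n}$, $(L_t)_{0\le t\le T}$ and $(L_{j\Delta})_{0\le j\le n}$, respectively. The deficiency of $(P_\nu)$ with respect to $(Q_\nu)$ is
$$\delta\big((P_\nu),(Q_\nu)\big)=\inf_{\mathsf M}\sup_\nu\|\mathsf MP_\nu-Q_\nu\|_{TV}\in[0,1],$$
where $\mathsf M$ runs over Markov kernels. We study the Le Cam distance
$$\delta_n=\max\{\delta(\mathcal E_n,\mathcal F_n),\,\delta(\mathcal F_n,\mathcal E_n)\}.$$

Only jumps in $\Omega=(-p,T+p)$ affect the data. For $s\in\Omega$ define
$$v(s)=\big(K(j\Delta-s)\big)_{j=0}^n\in\mathbb R^{n+1},\qquad J(s)=\{0\le j\le n:\ |j\Delta-s|<p\},$$
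and put $J(S)=\bigcup_{s\in S}J(s)$. The data vector is $\sum_iY_iv(s_i)$. We write $e_0,\dots,e_n$ for the standard basis.

The points of $\Delta\mathbb Z+\{-p,0,p\}$ are called *knots*. They divide $\Omega$ into open *cells*. On each cell $C$, the curve $v$ is real analytic and $J$ is constant. Put $V_C=\operatorname{span}v(C)$. The *tangent space* of a finite set $S\subset\Omega$ is
$$\mathcal T(S)=\operatorname{span}\{v(t):t\in S\}+\operatorname{span}\{v'(t):t\in S\text{ is not a knot}\}.$$

Throughout, $R=(p+1)(p+2)$. We assume $T\ge4p$, and we assume $\Delta\le p/2$ if $p\notin\mathbb N$ and $\Delta\le p/R$ if $p\in\mathbb N$.

## 3. Main results

### 3.1. Reconstruction of the jumps

A *run* is a maximal set $\varrho$ of consecutive indices with $Z_{j\Delta}\ne0$. It is *interior* if it contains neither $0$ nor $n$. A *representation* of $\varrho$ is a finite set $S\subset\Omega$ with $J(S)\subset\varrho$, together with nonzero weights $y_t$ such that
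$$\sum_{t\in S}y_tv(t)=\sum_{j\in\varrho}Z_{j\Delta}e_j .$$
We call a representation *regular* in the following cases.

* For $p\notin\mathbb N$: the space $\mathcal T(S)$ contains none of $e_0,\dots,e_n$.
* For $p\in\mathbb N$: the run is interior, and no closed interval of length $R\Delta$ contains more than $\lfloor p/2\rfloor$ points of $S$.

A run is *accepted* if it has a regular representation and exactly one of its regular representations has the fewest points. We then report the points and weights of that representation as jump times and sizes. Let $\widehat N$ be the number of reported jumps.

### 3.2. Validity and sharpness of the reconstruction

The first result is non-asymptotic.

**Theorem 1** (Validity). *Let $\nu\in\mathcal N$. Almost surely, the jumps reported for an accepted run $\varrho$ are exactly the jumps of $L$ in $\Omega$ with $J(s_i)\subset\varrho$. Given $\widehat N$, the reported sizes are independent with law $\nu/\nu(\mathbb R)$, and*
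$$\mathsf E\widehat N\ge\lambda_0e^{-6p\lambda}(T-4p).$$
*If $p\notin\mathbb N$, then almost surely a run is accepted if and only if its set $S$ of jump times satisfies*
$$|J(I)|\ge2|I|+1\quad\text{for every nonempty }I\subset S.\tag{H}$$

The remaining results concern the following regime.

**Assumption 1.** $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$.

For $c>0$ put
$$\theta_c(\Delta)=\Big(\frac{c\lambda\Delta}{\log(1/\Delta)}\Big)^{p/\Delta}.$$

**Theorem 2** (Non-integer exponent). *Let $p\notin\mathbb N$ and let Assumption 1 hold.*

1. *If $T\theta_c(\Delta)\to0$ for some $c>2$, then $\pi_n\to1$. If $T\theta_c(\Delta)\to\infty$ for some $c<2$, then $\pi_n\to0$.*
2. *If $\sqrt T\,\theta_c(\Delta)\to0$ for some $c>2$, then $\delta_n\to0$. If $\sqrt T\,\theta_c(\Delta)\to\infty$ for some $c<2$, then $\delta_n\to1$.*

**Theorem 3** (Integer exponent). *Let $p\in\{2,3,\dots\}$ and let Assumption 1 hold.*

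1. *$\pi_n\to1$ if and only if $T\Delta^{\lceil p/2\rceil}\to0$. If this quantity tends to infinity, then $\pi_n\to0$.*
2. *$\delta_n\to0$ if and only if $T\Delta^{2\lfloor p/2\rfloor}\to0$. If this quantity tends to infinity, then $\delta_n\to1$.*

**Corollary 4.** *Under Assumption 1, suppose that $\delta_n\to0$ and $T\Delta^2\to\infty$. Then*
$$\delta(\mathcal E_n,\mathcal D_n)\to0\qquad\text{and}\qquad\delta(\mathcal D_n,\mathcal E_n)\to1 .$$
*This applies, for example, to $\Delta=T^{-1/3}$ for every $\alpha\notin\{1/2,1/3\}$.*

### Discussion of the sampling step

Let $p\notin\mathbb N$ and $\Delta\sim b\log\log T/\log T$. Theorem 2 gives three regimes.

| Range of $b$ | Exact recovery | Le Cam distance |
|---|---|---|
| $b<p$ | $\pi_n\to1$ | $\delta_n\to0$ |
| $p<b<2p$ | $\pi_n\to0$ | $\delta_n\to0$ |
| $b>2p$ | $\pi_n\to0$ | $\delta_n\to1$ |

A jump has two parameters and is seen by about $2p/\Delta$ samples. For $p\notin\mathbb N$ these samples are linearly independent functions of the jump time, so clusters of almost $p/\Delta$ jumps can be resolved. For $p\in\mathbb N$ they carry only $p+1$ moments of the jumps in a cell.

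Odd exponents $p=2q-1$ have a further feature. The moments determine $q$ jumps in a cell, but $q+1$ jumps can imitate them. This explains the different roundings in Theorem 3.

By Theorem 1, any confidence band designed for independent observations can be applied to the reported sizes, conditionally on $\widehat N$, with unchanged coverage. This holds at fixed $\Delta$ as well, and no derivative is lost.

The results concern noiseless data and finite jump activity without a Brownian part. We make no claim about the numerical stability or the running time of the reconstruction.

## 4. Numerical example

We evaluate two explicit bounds from Section 5; no simulation is involved. Take $\lambda=1$, $n=10^5$ and $\Delta=0.05$, so that about $5000$ jumps occur. We compare two values of $\alpha$ used in [1].

For $\alpha=0.8$, bound (5.3) applies with $\kappa=23.5$ and $\beta\approx0.3026$. With probability at least $1-10^{-7}$, all jumps in all interior runs are recovered exactly.

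For $\alpha=0.5$, the cells are the sampling intervals. On average more than $118$ of those in $[p,T-p]$ contain exactly two jumps. By Lemmas 12 and 14, $\pi_n\le e^{-118}$.

## 5. Proofs

Constants in $\lesssim$ and $O(\cdot)$ depend only on $p,\lambda_0,\lambda$. Let $N$ and $N_T$ be the numbers of jumps in $\Omega$ and in $[0,T]$.

For a bounded number of points, all conditions on representations used below are definable in the o-minimal structure $\mathbb R_{\exp}$ [13]. The resulting sets and estimators are therefore Borel. By the multivariate Mecke formula [8], almost surely no $k$-tuple of distinct jumps lies in a given Lebesgue null set of $\mathbb R^{2k}$. So a statement about almost every configuration holds almost surely for all finite sets of jumps at once.

**Lemma 5.** *Let $C$ be a cell. If $p\notin\mathbb N$, then $V_C=\operatorname{span}\{e_j:j\in J(C)\}$. If $p\in\mathbb N$ and $|J(C)|>p$, then the coordinates of $v$ on $C$ span the polynomials of degree at most $p$, and $\dim V_C=p+1$.*

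*Proof.* For $s\in C$ and $j\in J(C)$ we have $K(j\Delta-s)=p^{-p}|s-c_j|^p$. Here $c_j=j\Delta+p$ if $j\Delta<s$, and $c_j=j\Delta-p$ otherwise. Points of the first kind lie to the right of $C$ and points of the second kind to its left, so the $c_j$ are distinct.

For $p\in\mathbb N$, any $p+1$ of the polynomials $(s-c_j)^p$ are independent, by the Vandermonde determinant. For $p\notin\mathbb N$, continue a linear relation between these functions analytically to the upper half-plane and differentiate it $\lceil p\rceil$ times. As $s\to c_j$, only the $j$th function is unbounded, so its coefficient vanishes. ∎

**Lemma 6.**

1. *Let $H(x,x')$ be a real analytic map on a product of open subsets of Euclidean spaces. For almost every $x$, every zero $(x,x')$ of $H$ satisfies $\operatorname{im}D_xH\subset\operatorname{im}D_{x'}H$.*
2. *For almost every $(s,y)\in\Omega^k\times\mathbb R^k$, with $S=\{s_1,\dots,s_k\}$, every finite $S'\subset\Omega$ such that $\sum_iy_iv(s_i)\in\operatorname{span}v(S')$ satisfies $\mathcal T(S)\subset\mathcal T(S')$.*

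*Proof.* A real analytic zero set is a countable union of analytic submanifolds [4]. Apply Sard's theorem to the projection $(x,x')\mapsto x$ on each of them. For almost every $x$ and every zero above $x$, each direction $\xi$ then lifts to a tangent vector $(\xi,\xi')$ of one of these submanifolds. Hence $D_xH\,\xi+D_{x'}H\,\xi'=0$, which proves part 1.

For part 2, fix the cells of the $s_i$, the size of $S'$, and a cell or a knot for each point $t_l$ of $S'$. There are countably many such choices. Apply part 1 to
$$H=\sum_iy_iv(s_i)-\sum_ly_l'v(t_l),\qquad x=(s,y),$$
keeping the knots fixed. If all $y_i\neq0$, then $\operatorname{im}D_xH=\mathcal T(S)$. Also $\operatorname{im}D_{x'}H\subset\mathcal T(S')$. ∎

**Lemma 7.** *Let $p\notin\mathbb N$. The following holds for almost every $S=\{s_1,\dots,s_k\}$. If $S$ satisfies (H), then $\dim\mathcal T(S)=2k$ and $\mathcal T(S)$ contains no $e_j$. Otherwise $\mathcal T(S)$ contains some $e_j$.*

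*Proof.* For any subspace $U$ and any cell $C$, almost every $s\in C$ satisfies
$$\dim\big(U+\mathcal T(\{s\})\big)=\min\{\dim U+2,\ \dim(U+V_C)\}.\tag{5.1}$$
To see this, let $w$ be the image of $v$ in $(U+V_C)/U$. It is an analytic curve that spans this quotient. If $w\wedge w'\equiv0$, then $w$ stays in a line. So $w\wedge w'\ne0$ almost everywhere when the quotient has dimension at least two, and $w\neq0$ almost everywhere when it has dimension one.

Fix the cells $C_i\ni s_i$. They decide whether (H) holds.

Suppose it does, and fix $j$. Hall's theorem gives $2k$ distinct indices $a_i,b_i\in J(C_i)\setminus\{j\}$. Start from the independent family consisting of $e_j$ and all $e_{a_i},e_{b_i}$. By Lemma 5, $e_{a_i},e_{b_i}\in V_{C_i}$. Apply (5.1) with $U$ spanned by the other $2k-1$ vectors. It allows us to replace this pair by $v(s_i),v'(s_i)$, for some $s_i\in C_i$, without losing independence.

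Do this for $i=1,\dots,k$ in turn. Then some maximal minor of the family $e_j,v(s_1),v'(s_1),\dots,v(s_k),v'(s_k)$ is a nonzero analytic function on $C_1\times\dots\times C_k$. It vanishes only on a null set.

Now suppose (H) fails. Take a minimal nonempty $I$ with $|J(I)|\le2|I|$, and a point $s\in I$ with cell $C$. By the first part, $U=\mathcal T(I\setminus\{s\})$ has dimension $2|I|-2$ almost everywhere. Moreover,
$$\dim(U+V_C)\le|J(I)|\le\dim U+2 .$$
So (5.1) and Fubini's theorem give $\mathcal T(I)\supset V_C$ almost everywhere. By Lemma 5, $V_C$ contains some $e_j$. ∎

**Lemma 8.** *Let $p\notin\mathbb N$. For almost every $(s,y)\in\Omega^k\times\mathbb R^k$ such that $S$ satisfies (H), the vector $z=\sum_iy_iv(s_i)$ has no other expression as a combination of at most $k$ vectors $v(t)$, $t\in\Omega$.*

*Proof.* Take $S$ as in Lemma 7 and put $\Gamma=\{t:v(t)\in\mathcal T(S)\}$. By Lemma 5, no $V_C$ is contained in $\mathcal T(S)$. By analyticity, $\Gamma$ is therefore countable.

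Suppose $z\in\operatorname{span}v(S')$ with $|S'|\le k$. Lemma 6 gives $\mathcal T(S)\subset\mathcal T(S')$. Comparing dimensions gives equality, so $S'\subset\Gamma$.

For fixed $S$ there are thus countably many candidates $S'$. If $\operatorname{span}v(S')$ does not contain $\operatorname{span}v(S)$, the corresponding weights $y$ form a proper subspace. For almost every $y$ we may therefore assume that the two spans coincide. Then $|S'|=k$, and each $t\in S'$ satisfies $v(t)=\sum_ia_iv(s_i)$ for some $a$.

Apply part 1 of Lemma 6 to $v(t)-\sum_ia_iv(s_i)$, with $x=s$. For almost every $S$, all vectors $a_iv'(s_i)$ lie in $\operatorname{span}v(S)+\mathbb Rv'(t)$, where the last term is absent if $t$ is a knot. The $v'(s_i)$ are independent modulo $\operatorname{span}v(S)$. Hence at most one $a_i$ is nonzero, and $v(t)=a_iv(s_i)\neq0$.

By (H), $J(s_i)$ contains two consecutive indices $j,j+1$. Since $\log K$ is strictly concave on $(-p,p)$, the ratio $K((j+1)\Delta-s)/K(j\Delta-s)$ determines $s$. Thus $t=s_i$. It follows that $S'=S$, and the weights agree by independence. ∎

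The next lemma adapts the moment method of [7].

**Lemma 9.** *Let $p\in\mathbb N$. Let $S$ be finite and nonempty with $t_0=\min S$, and let $(a_t,b_t)\ne(0,0)$ for $t\in S$. Count $t$ twice if $b_t\ne0$ and once otherwise. If the total count in $[t_0,t_0+R\Delta]$ is at most $p+1$, then*
$$g(j\Delta):=\sum_{t\in S}\big[a_tK(j\Delta-t)+b_tK'(j\Delta-t)\big]\ne0$$
*for some integer $j$ with $t_0-p<j\Delta<t_0$.*

*Proof.* The points of $S$ cut $[t_0,t_0+R\Delta]$ into at most $p+1$ open intervals. One of them, say $(u,u')$, has length at least $(p+2)\Delta$. It contains $p+1$ points of the form $\xi=j\Delta+p$. Since $R\Delta\le p$, these satisfy $t_0-p<j\Delta<t_0$, and
$$p^pg(j\Delta)=\sum_{t\le u}\big[a_t(\xi-t)^p+pb_t(\xi-t)^{p-1}\big].$$
If all these values vanish, so does the polynomial in $\xi$ on the right. The functional $f\mapsto\sum_{t\le u}[a_tf(t)-b_tf'(t)]$ then annihilates all polynomials of degree at most $p$. This contradicts Hermite interpolation. ∎

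### 5.1. Proof of Theorem 1

Almost surely, $Z_{j\Delta}\ne0$ exactly when $j\in J(s_i)$ for some $i$. The runs thus partition the jump times in $\Omega$ into *blocks*, and this partition depends on the times alone. Each block $S$, with its true sizes, represents its run.

Let $p\notin\mathbb N$. If (H) holds, the true representation is regular by Lemma 7, and it is the unique shortest one by Lemma 8. If (H) fails, Lemmas 6 and 7 show that no representation is regular.

Let $p\in\mathbb N$, and let $S'$ be a regular representation. Since the run is interior, the coordinates with $j\notin\{0,\dots,n\}$ vanish for all points involved. A linear relation between their vectors $v(t),v'(t)$ therefore holds at all $j\in\mathbb Z$.

By Lemma 6, $v(s)\in\mathcal T(S')$ for each $s\in S$. If $s\notin S'$, this is a nontrivial relation with count at most $2\lfloor p/2\rfloor+1\le p+1$ in every interval of length $R\Delta$. Lemma 9 excludes it, so $S\subset S'$. Applying Lemma 9 to the difference of the two representations shows that they coincide. Hence the run is accepted exactly when its true representation is regular.

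In both cases the output is correct, and acceptance almost surely depends only on the times. The sizes are independent of the times, which gives their conditional law.

Finally, a gap longer than $3p$ between consecutive jumps in $\Omega$ produces a zero sample and so separates blocks. A jump in $[2p,T-2p]$ with no other jump within distance $3p$ therefore forms a block by itself, and this block is accepted. This gives the bound on $\mathsf E\widehat N$. ∎

### 5.2. Proof of Theorem 2

We need five further lemmas, which will also serve for Theorem 3. Call a jump time $s$ *$(k,\ell)$-crowded* if $[s,s+\ell]$ contains at least $k$ jump times. Put
$$\rho(k,\ell)=\frac{(\lambda\ell)^{k-1}}{(k-1)!}.$$

**Lemma 10.** *The expected number of $(k,\ell)$-crowded times in $\Omega$ is at most $\lambda(T+2p)\rho(k,\ell)$. The expected total size of the blocks containing them is $\lesssim Tk\rho(k,\ell)$. The expected total size of the non-interior blocks is $\lesssim1$.*

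*Proof.* Seen from a typical jump, that is, under the Palm distribution, the gaps are independent and exponential. Crowding depends on the next $k-1$ gaps and has probability at most $\rho(k,\ell)$. A block cannot cross a gap longer than $3p$. Its size is therefore at most $k$ plus two geometric variables, which are independent of these $k-1$ gaps and have means at most $e^{3p\lambda}$. The Mecke formula gives the first two claims.

For the third, apply the same size bound with $k=1$ to the jumps within distance $p$ of $0$ or $T$. ∎

**Lemma 11.** *If $\sup_\nu\mathsf E_\nu(N-\widehat N)=o(\sqrt T)$, then $\delta_n\to0$.*

*Proof.* Shifting a Poisson variable with mean of order $T$ by one changes its law by $O(T^{-1/2})$ in total variation. In particular, the laws of $N$ and $N_T$ are at distance $O(T^{-1/2})$. Stretching the jump times from $[0,T]$ to $\Omega$ and computing the samples gives $\delta(\mathcal F_n,\mathcal E_n)\lesssim T^{-1/2}$.

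For the converse, put $m=1+\sup_\nu\mathsf E_\nu(N-\widehat N)$ and $w=\lceil m^{1/2}T^{1/4}\rceil$. Draw $U$ uniformly from $\{1,\dots,w\}$. Keep the first $(\widehat N-U)_+$ reported sizes and give them independent uniform times in $[0,T]$.

By Theorem 1, the error of this randomisation is at most the distance between the laws of $\widehat N-U$ and $N_T$. Compare $\widehat N-U$ successively with $N-U$, $N$ and $N_T$. This bounds the error by $m/w+O(w/\sqrt T)\to0$. ∎

**Lemma 12.** *Let $B\subset[p,T-p]$ be an interval. Condition on $B$ containing exactly $k$ jumps, list them in random order, and put $W=\sum_{i=1}^kY_iv(s_i)$.*

1. *Suppose that $\dim\operatorname{span}v(B)<2k$ and that $\dim V_C>k$ for every cell $C$ meeting $B$. Then the conditional law of $(Y_1,\dots,Y_k)$ given $W$ is almost surely atomless.*
2. *Suppose that $p=2q-1$ is an odd integer, $B$ is a cell and $k>q$. Then the conditional law of each $Y_i$ given $W$ is almost surely atomless.*

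*Proof.* Put $f(s,y)=\sum_iy_iv(s_i)$. Outside a closed null set, $f$ is analytic and has locally constant rank. Suppose that at such a point $\ker Df$ contains a vector with nonzero $y_i$-component. Then $y_i$, together with a maximal set of components of $f$ with independent differentials, forms part of a local coordinate system. Locally $f$ is a function of these components. For every Borel $\phi$, the set $\{y_i=\phi(f)\}$ is therefore locally a graph, and so it is null.

Atoms of a conditional law can be selected measurably. It thus suffices to find such kernel vectors almost everywhere, for some $i$ in part 1 and for every $i$ in part 2.

In part 1, $\dim\operatorname{span}v'(C)\ge\dim V_C-1\ge k$. By induction, $v'(s_1),\dots,v'(s_k)$ are independent almost everywhere. The $2k$ vectors $v(s_i),v'(s_i)$ are dependent, so a nontrivial relation between them exists and involves some $v(s_i)$.

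In part 2, Lemma 5 and Hermite interpolation show that the vectors $v(s_l),v'(s_l)$ with $l\ne i$ span $V_B$, which contains $v(s_i)$. ∎

In the next two lemmas, probabilities refer to $\nu_*(dx)=\lambda1_{[0,1)}(x)\,dx$, and $\mathcal Y$ is the set of sizes of the jumps in $\Omega$. The experiment $\mathcal X_n$ consists of observing some function of these jumps.

**Lemma 13.** *Let $\mathcal G$ be a σ-field of events concerning the jumps in $\Omega$, for which the observation is measurable. Let $D$ be binomial with mean $0<d\le\lambda T$, and let $\eta\in[0,1)$. Suppose that almost surely the regular conditional law satisfies*
$$\mathrm P(x\subset\mathcal Y\mid\mathcal G)\le1_{\{N\ge|x|\}}\,\eta^{(D-N+|x|)_+}\quad\text{for all finite sets }x,\tag{5.2}$$
*where $0^0=1$. Then*
$$\delta(\mathcal X_n,\mathcal F_n)\ge(1-\eta^{d/4})\Big[\mathrm P\{|N-\lambda T|\le d/8\}-\frac4d\Big]-O(T^{-1/2}).$$
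*In particular, the deficiency tends to $1$ if $d/\sqrt T\to\infty$ and $\eta^d\to0$. Its lower limit is positive if $d/\sqrt T$ and $1-\eta^d$ stay away from $0$.*

*Proof.* Put $r=\lceil\lambda T-d/8\rceil$, and let $b$ be the right side of (5.2) for $|x|=r$. We keep $n$ fixed and let an auxiliary integer $M$ tend to infinity.

*Step 1: a guessing problem.* Divide $[0,1)$ into $M$ equal bins, and each bin into $M$ equal slots. Choose one slot in each bin, independently and uniformly, and call their union $A$. Give $L$ the Lévy density $\lambda M1_A$. The statistician must name $r$ slots in distinct bins, and wins if all of them lie in $A$.

In $\mathcal F_n$, naming the slots of observed sizes wins with probability at least $\mathrm P\{N_T\ge r\}-o(1)$.

*Step 2: a change of law.* Consider a second model. Draw the jumps under $\nu_*$. In each occupied bin let $A$ take the slot of the first size falling there, and choose the remaining slots uniformly. The two joint laws agree on the event that no bin is occupied twice, whose probability tends to one.

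In the second model, naming an empty bin wins with probability at most $1/M$. Every rule in $\mathcal X_n$ therefore wins with probability at most $\mathsf Eg_M+o(1)$, where
$$g_M=\max_{r\text{ distinct bins}}\mathrm P(\text{each of these bins meets }\mathcal Y\mid\mathcal G).$$

*Step 3: the limit.* Fix a realisation of the conditional law. Choose a subsequence that attains $\limsup g_M$ and along which the maximising bins converge to points $x_1,\dots,x_r$. Suppose a finite set meets all $r$ bins infinitely often. Then it contains every $x_l$, and the $x_l$ are distinct because the bins are disjoint. Fatou's lemma and (5.2) give $\limsup g_M\le b$, and hence $\limsup\mathsf Eg_M\le\mathsf Eb$.

The difference of the optimal winning probabilities is at most the deficiency. Thus
$$\delta(\mathcal X_n,\mathcal F_n)\ge\mathrm P\{N_T\ge r\}-\mathsf Eb\ge\mathsf E\big[1_{\{N\ge r\}}(1-\eta^{(D-N+r)_+})\big]-O(T^{-1/2}).$$
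If $|N-\lambda T|\le d/8$ and $D\ge d/2$, then $N\ge r$ and $D-N+r\ge d/4$. Chebyshev's inequality gives $\mathrm P\{D<d/2\}\le4/d$, which proves the bound. The last assertions follow from the central limit theorem for $N$. ∎

**Lemma 14.** *Take disjoint windows of equal length in $[0,T]$ and an integer $k\ge1$. Suppose that the observation depends on the jumps in each window only through a statistic $W$. Suppose also that, given $W$ and given that the window contains exactly $k$ jumps, the vector of their sizes is almost surely atomless. Let $D$ count the windows with exactly $k$ jumps, and put $d=\mathsf ED$.*

*Then no estimator recovers $L$ on $[0,T]$ with probability above $e^{-d}$, and (5.2) holds with $\eta=0$ for a suitable $\mathcal G$.*

*Proof.* Mark the windows counted by $D$. Let $\mathcal G$ reveal the marks, all jumps outside the marked windows, and $W$ for each marked window. Given $\mathcal G$ and a finite set $x$, each marked window almost surely has a size outside $x$. So recovery requires $D=0$, which has probability at most $e^{-d}$. For the same reason, $x\subset\mathcal Y$ almost surely requires $|x|\le N-D$. ∎

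We can now prove Theorem 2.

*Upper bounds.* Suppose an interior block violates (H). Splitting $J(I)$ into its components, we find a violating set $I$ for which $J(I)$ is an interval of integers. If $I$ has $k$ points and diameter $\ell$, then
$$2k\ge|J(I)|\ge(\ell+2p)/\Delta-1 .$$
So $\min I$ is $(k,\ell_k)$-crowded, where
$$\ell_k=2\Delta(k-1-\kappa),\qquad\kappa=p/\Delta-3/2 .$$

Assume that $\beta:=\log(1/(2e^2\lambda\Delta))>0$, and write $i=k-1=\kappa+u$ with $u>0$. We use the inequalities
$$i!\ge(i/e)^i,\qquad(u/i)^i\le(u/\kappa)^\kappa,\qquad e^{-\beta u}(u/\kappa)^\kappa\le(e\beta)^{-\kappa}.$$
They give
$$\rho(k,\ell_k)\le(2e\lambda\Delta)^\kappa e^{-(\beta+1)u}(u/\kappa)^\kappa\le(2\lambda\Delta/\beta)^\kappa e^{-u}.$$
Summing over $k$ in Lemma 10, we obtain
$$\mathrm P_\nu\{\text{some interior run is not accepted}\}\le2\lambda(T+2p)(2\lambda\Delta/\beta)^\kappa\tag{5.3}$$
and
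$$\mathsf E_\nu(N-\widehat N)\lesssim1+T(1+\kappa)(2\lambda\Delta/\beta)^\kappa .$$
For each $c>2$ and small $\Delta$, we have $(1+\kappa)(2\lambda\Delta/\beta)^\kappa\le\theta_c(\Delta)$. Lemma 11 now gives the first assertion of part 2.

For part 1 it remains to treat the non-interior blocks. With probability $1-O(\sqrt\Delta)$, no jump lies within $\sqrt\Delta$ of an endpoint of $\Omega$, and then $|J(s_i)|\ge\Delta^{-1/2}-1$ for all jumps in $\Omega$. By Lemma 10, these blocks have fewer than $\Delta^{-1/2}/3$ points with probability $1-O(\sqrt\Delta)$. On both events they satisfy (H) for small $\Delta$. Together with (5.3), this gives $\pi_n\to1$.

*Lower bounds.* Put
$$a=\log(1/\Delta),\qquad\ell=2p/a,\qquad k=\big\lceil(p/\Delta)(1+1/a)\big\rceil+1,$$
and take $\lfloor(T-2p)/\ell\rfloor$ disjoint windows of length $\ell$ in $[p,T-p]$. At most $(2p+\ell)/\Delta+1<2k$ samples see a given window. By Lemma 5, the cells meeting it satisfy $\dim V_C\ge2p/\Delta-1>k$ for small $\Delta$. Lemmas 12 and 14 therefore apply, with
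$$d=\lfloor(T-2p)/\ell\rfloor\,e^{-\lambda\ell}\,\frac{(\lambda\ell)^k}{k!}.$$

We have $e\lambda\ell/k\sim2e\lambda\Delta/a$, and the logarithm of this quantity is $-a(1+o(1))$. Stirling's formula gives
$$\log\frac dT=k\log\frac{e\lambda\ell}k+O(a)=\frac p\Delta\Big[\log\frac{2\lambda\Delta}a+o(1)\Big].$$
Thus $d\ge T\theta_c(\Delta)$ eventually, for every $c<2$. Lemmas 13 and 14 give both remaining assertions. ∎

### 5.3. Proof of Theorem 3

Put $q=\lceil p/2\rceil$.

*Step 1: sufficiency in part 1.* With probability tending to one, uniformly in $\nu$, there is a first index $j_0$ with $Z_{j_0\Delta}=0$. Call a finite weighted configuration in $\Omega$ *admissible* if

* it reproduces the data;
* it has no point in $(j_0\Delta-p,\,j_0\Delta+p)$;
* it has at most $q$ points in each closed interval of length $R\Delta$.

By Lemma 10, the true configuration is admissible with probability $1-O(T\Delta^q)-o(1)$.

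Any two admissible configurations agree on $[0,T]$. Indeed, suppose that their difference has a first atom $t_0\le T$ to the right of $j_0\Delta$. Since $2q\le p+1$, Lemma 9 applies to the part of the difference on that side. It gives a nonzero sample with
$$j_0\Delta\le t_0-p<j\Delta<T .$$
The atoms to the left of $j_0\Delta$ do not affect this sample, which is a contradiction. The reflection $t\mapsto T-t$ handles the other side. The common restriction of the admissible configurations to $[0,T]$ is the required estimator.

*Step 2: sufficiency in part 2.* An interior block that is not accepted contains a $(\lfloor p/2\rfloor+1,R\Delta)$-crowded time. By Lemma 10,
$$\mathsf E_\nu(N-\widehat N)\lesssim1+T\Delta^{\lfloor p/2\rfloor}=o(\sqrt T),$$
and Lemma 11 applies.

*Step 3: lower bounds in part 1, and in part 2 for even $p$.* Some cell has length at least $\Delta/3$. Use its translates by multiples of $\Delta$ inside $[p,T-p]$ as windows. With $k=q+1$ we have $k<p+1<2k$. Lemmas 5, 12 and 14 therefore apply, with $d\asymp T\Delta^q$.

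The bound $\pi_n\le e^{-d}$ completes part 1. For even $p$ we have $d^2/T\asymp T\Delta^p$. Lemma 13, applied along a subsequence if necessary, completes part 2 in this case.

*Step 4: lower bound in part 2 for $p=2q-1$.* Here $q\ge2$. Use the same windows and the measure $\nu_*$, and rescale each window to $(0,1)$. By Lemma 5, its contribution to the data can be identified with the moment vector
$$W=\Big(\sum_iY_iu_i^l\Big)_{l=0}^{2q-1},$$
where the $u_i$ are the rescaled times. Let $\mu_k$ be the law of $W$ given $k$ jumps. It does not depend on $n$, and $\mu_k=\mu_1^{*k}$.

By the ordinary and confluent Vandermonde determinants, the moment map is a diffeomorphism from $\{0<u_1<\dots<u_q<1\}\times(0,1)^q$ onto an open set $O\subset\mathbb R^{2q}$. Configurations with fewer than $q$ jumps never map to $O$. The measure $\mu_q$ has a positive density on $O$, and every $\mu_k$ with $k\ge q$ is absolutely continuous.

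Since $\mu_1$ charges every neighbourhood of the origin, $\mu_{q+1}(O)>0$. Hence there are $c_0>0$ and a Borel set $G\subset O$ such that $\mu_q(G)>0$ and $\mu_{q+1}\ge c_0\mu_q$ on $G$.

Mark a window if $W\in G$. The number $D$ of marked windows is binomial with mean $d\asymp T\Delta^{q-1}$, and $d\le\lambda T$ because each marked window contains a jump. Let $\mathcal G$ reveal the marks, all jumps outside the marked windows, and $W$ for each marked window. Given $\mathcal G$, the marked windows are independent.

For each marked window, inverting the moment map gives $q$ *candidate* sizes. They are the true sizes if the window contains exactly $q$ jumps. The conditional odds of $q+1$ jumps against $q$ jumps are at least $c_0\lambda\Delta/(3(q+1))$. The conditional probability of exactly $q$ jumps is therefore at most $\eta=1-c_1\Delta$, for some $c_1>0$. If there are more than $q$ jumps, each size is conditionally atomless by part 2 of Lemma 12.

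The revealed sizes and the candidates are almost surely distinct, by absolute continuity and independence. They form a $\mathcal G$-measurable set $\widetilde{\mathcal Y}$ with at most $N$ elements. Up to a conditional null set, the event $x\subset\mathcal Y$ requires two things:

* $x\subset\widetilde{\mathcal Y}$;
* every marked window with a candidate in $x$ contains exactly $q$ jumps.

If $x\subset\widetilde{\mathcal Y}$, at most $N-|x|$ marked windows have no candidate in $x$. This proves (5.2).

Finally, $d^2/T\asymp T\Delta^{2q-2}=T\Delta^{2\lfloor p/2\rfloor}$. Since $q\le2q-2$, we also have
$$\log(1/\eta^d)\gtrsim T\Delta^q\ge T\Delta^{2q-2}.$$
Lemma 13, again along a subsequence if necessary, completes the proof. ∎

### 5.4. Proof of Corollary 4

The samples of $L$ are a function of its path, so $\delta(\mathcal E_n,\mathcal D_n)\le\delta_n\to0$.

For the other direction, apply Lemma 14 to $\mathcal D_n$. Take the sampling intervals as windows, the increment as $W$, and $k=2$. Two independent uniform sizes are atomless given their sum, and $d\asymp T\Delta$. Since $T\Delta^2\to\infty$, Lemma 13 gives $\delta(\mathcal D_n,\mathcal F_n)\to1$. Therefore
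$$\delta(\mathcal D_n,\mathcal E_n)\ge\delta(\mathcal D_n,\mathcal F_n)-\delta_n\to1 .\qquad∎$$
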